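# Inequality constraints on marginalized DAGs: a dichotomy for bow-free graphs, and universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a DAG with hidden variables, and ask whether a given finite contingency table is one of its margins. We prove a dichotomy for all *bow-free* graphs, in which no two observed variables both share a hidden parent and are joined by a directed edge. If a simple graphical condition holds, the model is an ordinary DAG model. Otherwise it has inequality constraints and membership is NP-hard, even for strictly positive tables that satisfy every equality constraint.

For graphs with no directed edges between observed variables we find the exact complexity: polynomial, NP-complete, or complete for the existential theory of the reals. In the last case, which includes the triangle, every compact semi-algebraic set is an affine section of the model, for suitable finite state spaces and with zero cells allowed. For some state spaces, such a model is not defined by any finite list of polynomial inequalities.

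## 1 Introduction

### Telling models apart

An association between two variables may be due to a cause that nobody measured. With more variables, an explanation of this kind can sometimes be refuted. In the three graphs below, each edge stands for its own hidden common cause:

$$1\leftrightarrow2\leftrightarrow3,\qquad 1\leftrightarrow2\leftrightarrow3\leftrightarrow4,\qquad 1\leftrightarrow2\leftrightarrow3\leftrightarrow4\leftrightarrow5 .$$

The first imposes only that $X_1$ and $X_3$ are independent. The second also imposes Bell's inequalities, and the third imposes nonlinear inequalities as well. We shall see that these represent the only three kinds of behaviour among graphs without directed edges.

### Structure learning

A search over causal graphs needs a way to check each candidate against the data. For discrete variables the equality constraints are known: they are those of the nested Markov model (Evans, 2014, 2018). Evans (2014) suggested that finding all the inequalities is NP-hard, and asked whether the models are semi-algebraic. Rosset, Gisin and Wolfe (2018) proved that they are.

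We ask *which* graphs have hard inequalities, and *which* semi-algebraic sets occur.

### Earlier work

- Membership is NP-complete for correlation and Bell polytopes (Pitowsky, 1991; Avis et al., 2004). Fritz (2012) embedded Bell models in several other graphs, including the triangle.
- Henson, Lal and Pusey (2014) gave a sufficient condition for a graph to have no inequalities. Evans (2023) showed that having none is the same as being equivalent to a DAG. Khanna et al. (2023) and Ansanelli, Wolfe and Spekkens (2025) study graphs with up to four observed variables.
- Some inequalities can be read from the graph (Evans, 2012). Inflation gives a hierarchy of tests that is complete in the limit (Wolfe, Spekkens and Fritz, 2019; Navascués and Wolfe, 2020).
- Universality in the sense of Mnëv (1988) holds for nonnegative matrix factorizations, where the number of hidden states is prescribed (Shitov, 2016). Bläser et al. (2025) classify causal satisfiability problems whose input is a formula.

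Here the graph is fixed, the hidden state spaces are unrestricted, and the whole observed table is given.

### Outline

Section 2 defines the models and Section 3 states the results. Sections 4 and 5 prove the dichotomy. Sections 6 and 7 treat graphs without directed edges. We do not classify all graphs with bows; the appendix deals with two basic examples.

## 2 Margins of DAG Models

### mDAGs

An **mDAG** $\mathcal G$ (Evans, 2016) is a DAG on a finite set $V$ together with a family of subsets of $V$ called **faces**. Singletons are faces, and so are non-empty subsets of faces.

Distinct vertices in a common face are **siblings**, written $u\leftrightarrow w$. The graph is **bow-free** if no two siblings are joined by a directed edge. It is **bidirected** if it has no directed edges. The induced subgraph $\mathcal G_S$ keeps the edges and faces contained in $S$.

Give each $X_v$ a finite state space, and let $N$ be the number of cells in the joint table. The **complete model** $\mathcal M(\mathcal G)$ consists of the distributions generated by

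$$X_v=f_v\big(X_{\mathrm{pa}(v)},\,(U_F)_{F\ni v}\big),\qquad v\in V,$$

with one hidden variable $U_F$ for each face, all independent. Zero cells are allowed, and distances between tables are in total variation.

The problem $\mathrm{Member}(\mathcal G)$ takes the state spaces and a rational table $p$, and asks whether $p\in\mathcal M(\mathcal G)$. The class $\exists\mathbb R$ consists of the problems reducible to solvability of integer polynomial equations over the reals. It contains NP. All our reductions are polynomial-time many-one.

### Simplifications

**Simplification 1** (Rosset, Gisin and Wolfe, 2018). *Each $U_F$ may be assumed to take at most $N$ values, all with positive probability.*

The table is an average of its conditional tables given $U_F$, so we can apply Carathéodory's theorem to one face at a time. It follows that $\mathrm{Member}(\mathcal G)\in\exists\mathbb R$. The unknowns are the hidden probabilities and zero-one variables describing the $f_v$, and for fixed $\mathcal G$ the equations have polynomial size.

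**Simplification 2.** *Extend a table $p$ on $S$ to a table $p'$ on $V$ by setting the other variables to $0$. If $p\in\mathcal M(\mathcal G_S)$ then $p'\in\mathcal M(\mathcal G)$. If a member of $\mathcal M(\mathcal G)$ is within $\varepsilon$ of $p'$, then a member of $\mathcal M(\mathcal G_S)$ is within $2\varepsilon$ of $p$.*

The first part is immediate. For the second, replace $f_v$ by $0$ for $v\notin S$. The outcome is unchanged whenever those variables were already zero, and this has probability at least $1-\varepsilon$.

**Simplification 3.** *Let $\mathcal G$ be bidirected, with finite hidden state spaces. Suppose that, for every combination of hidden values, the same quantity can be read from each $X_v$ with $v\in S$. Then that quantity depends only on the $U_F$ with $F\supseteq S$.*

Indeed, changing any other single hidden variable leaves some $X_v$, $v\in S$, unchanged. This use of perfect correlation follows Fritz (2012).

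## 3 Results

### Main result

Write

$$\mathrm{in}(v)=\{v\}\cup\mathrm{pa}(v)\cup\{w:w\leftrightarrow v\}.$$

Call a bow-free mDAG **tame** if:

- **(T1)** every set of pairwise siblings is a face;
- **(T2)** whenever $u\leftrightarrow w$, one of $\mathrm{in}(u)$ and $\mathrm{in}(w)$ contains the other.

**Example.** The graph $2\to3\to4$ with $2\leftrightarrow4$ is tame. Adding $1\to2$ gives the Verma graph, which is not tame, since $\mathrm{in}(2)=\{1,2,4\}$ and $\mathrm{in}(4)=\{2,3,4\}$.

**Theorem 1 (Dichotomy).** *Let $\mathcal G$ be a bow-free mDAG.*

*(a) If $\mathcal G$ is tame, there is a DAG $\mathcal D$ on $V$ such that $\mathcal M(\mathcal G)=\mathcal M(\mathcal D)$ for all finite state spaces. In particular, $\mathrm{Member}(\mathcal G)$ is solvable in polynomial time.*

*(b) Otherwise there is a constant $c=c(\mathcal G)$ for which it is NP-hard to distinguish tables in $\mathcal M(\mathcal G)$ from tables at distance at least $N^{-c}$ from it. This holds even for strictly positive tables in the Zariski closure of $\mathcal M(\mathcal G)$.*

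The proof of (b) constructs positive tables that satisfy every equality constraint but lie outside the model. So, with no complexity assumption, **a bow-free mDAG has inequality constraints for some state spaces if and only if it is not tame**. For such a graph, no polynomial-time verifiable system of polynomial-length certificates of incompatibility is exhaustive, unless NP = coNP.

Bow-free graphs include the directed ancestral graphs used in structure learning. Every nested Markov model is also the nested model of a bow-free graph (Shpitser, Evans and Richardson, 2018).

### Bidirected graphs

A **hinge** in a bidirected mDAG consists of a face $M$ and vertices $a,b,a',b'$ such that:

- $M\cup\{a\}$ and $M\cup\{b\}$ are faces, but $M\cup\{a,b\}$ is not;
- $a'\leftrightarrow a$, but $M\cup\{a,a'\}$ is not a face;
- $b'\leftrightarrow b$, but $M\cup\{b,b'\}$ is not a face.

The four vertices necessarily lie outside $M$. We allow $a'=b$, $b'=a$ and $a'=b'$.

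**Example.** The path $a'\leftrightarrow a\leftrightarrow m\leftrightarrow b\leftrightarrow b'$ has a hinge with $M=\{m\}$. So does the **triangle** on $\{a,m,b\}$, whose maximal faces are the three pairs: take $a'=b$ and $b'=a$.

**Theorem 2 (Universality).** *Let $\mathcal G$ be a bidirected mDAG with a hinge, and let $T\subset\mathbb R^d$ be compact and semi-algebraic. There are finite state spaces and an injective affine map $t\mapsto p_t$ from $\mathbb R^d$ to real arrays such that*

$$p_t\in\mathcal M(\mathcal G)\iff t\in T .$$

**Theorem 3 (Trichotomy).** *Let $\mathcal G$ be a bidirected mDAG. Exactly one of the following holds.*

1. *$\mathcal G$ is tame, and $\mathrm{Member}(\mathcal G)$ is in P.*
2. *$\mathcal G$ is not tame and has no hinge, and $\mathrm{Member}(\mathcal G)$ is NP-complete.*
3. *$\mathcal G$ has a hinge, and $\mathrm{Member}(\mathcal G)$ is $\exists\mathbb R$-complete.*

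**Corollary 4.** *Let $\mathcal G$ be a bidirected mDAG with a hinge. For some finite state spaces, $\mathcal M(\mathcal G)$ is not of the form $\{p:g_1(p)\ge0,\dots,g_k(p)\ge0\}$ for any polynomials $g_1,\dots,g_k$.*

The three paths in the introduction illustrate the three cases of Theorem 3. The tables used for Theorem 2 and for case 3 have zero cells. By Simplification 2, the hardness and universality statements pass to any mDAG that contains the relevant graph as an induced subgraph.

### Proof idea

The difficulty is that a reduction must write down the entire table without knowing the solution it encodes.

- We store the solution in hidden variables, split into two random shares.
- One observed variable makes a statement about the solution by revealing some pairs of shares.
- Another reveals a single share, in response to a question that the first cannot see.
- Agreement forces the statements to be consistent, while a single share says nothing about the solution.

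This device comes from zero-knowledge proofs (Goldreich, Micali and Wigderson, 1991; Ben-Or et al., 1988). We show that every bow-free graph that is not tame supports one such check. A hinge supports two, on independent hidden variables, and their independence lets us multiply.

## 4 Tame Graphs

We prove Theorem 1(a) by orienting the bidirected edges. Related transformations appear in Henson, Lal and Pusey (2014) and Evans (2016). Drton and Richardson (2008) use nested neighbourhoods to orient bidirected graphs.

Order the vertices by $|\mathrm{in}(v)|$, breaking ties arbitrarily. Write $u\Rightarrow w$ if $u\leftrightarrow w$ and $u$ comes first. By (T2), this implies $\mathrm{in}(u)\subseteq\mathrm{in}(w)$. Let $\mathcal D$ consist of the directed edges of $\mathcal G$ and the edges $\Rightarrow$.

**Lemma 5.**

1. *If $u\Rightarrow w$ then $\mathrm{pa}_{\mathcal D}(u)\subseteq\mathrm{pa}_{\mathcal D}(w)$.*
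2. *$\mathcal D$ is acyclic.*
3. *The set $F_u=\{u\}\cup\{w:u\Rightarrow w\}$ is a face.*

*Proof.* (1) Let $v\in\mathrm{pa}_{\mathcal D}(u)$. Each pair of vertices has at most one edge, so $v\ne w$. As $v\in\mathrm{in}(w)$, either $v\to w$ in $\mathcal G$, and we are done, or $v\leftrightarrow w$.

In the latter case, if $v\Rightarrow u$ then $v$ precedes $w$, so $v\Rightarrow w$. If instead $v\to u$, then $u\in\mathrm{in}(w)\setminus\mathrm{in}(v)$. Now (T2) gives $\mathrm{in}(v)\subsetneq\mathrm{in}(w)$, and again $v\Rightarrow w$.

(2) By (1), a cycle containing an edge $\Rightarrow$ can be shortened. A shortest cycle would therefore be a directed cycle of $\mathcal G$.

(3) If $u\Rightarrow w$ and $u\Rightarrow w'$ with $w\neq w'$, then $w\in\mathrm{in}(w')$ and $w'\in\mathrm{in}(w)$. Hence $w\leftrightarrow w'$, and (T1) applies. ∎

*Proof of Theorem 1(a).* Take a distribution in $\mathcal M(\mathcal D)$, generated by structural equations with independent errors $E_v$. Put $E_v$ into $U_{F_v}$. Each vertex $w$ can now compute its $\mathcal D$-parents, in topological order. Such a parent $v$ is either a parent in $\mathcal G$ or satisfies $v\Rightarrow w$. In the second case $w$ sees $E_v$ and has already computed $X_{\mathrm{pa}_{\mathcal D}(v)}$. Hence $\mathcal M(\mathcal D)\subseteq\mathcal M(\mathcal G)$.

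Conversely, let $p\in\mathcal M(\mathcal G)$. Fix a topological order of $\mathcal D$, and let $S$ be the initial segment ending at $w$. Let $B$ consist of $w$ and the vertices with a $\Rightarrow$-path to $w$.

We claim that every sibling $v'\in S$ of a vertex $v\in B$ lies in $B$. Use downward induction on the position of $v$. The claim is clear if $v'\Rightarrow v$. If $v\Rightarrow v'$, then $v\ne w$, so $v\Rightarrow v''$ for a later $v''\in B$. By Lemma 5(3), $v'$ equals $v''$ or is its sibling, and the claim follows.

So $B$ and $S\setminus B$ use disjoint sets of hidden variables, and

$$p(x_S)=\Pr\big(f_v(x_{\mathrm{pa}(v)},U)=x_v\ \ \forall v\in B\big)\cdot\Pr\big(f_v(x_{\mathrm{pa}(v)},U)=x_v\ \ \forall v\in S\setminus B\big).$$

By Lemma 5(1), the first factor involves only $x_w$ and $x_{\mathrm{pa}_{\mathcal D}(w)}$. The second does not involve $x_w$. Thus $X_w$ is independent of its other predecessors given its $\mathcal D$-parents. These independences define $\mathcal M(\mathcal D)$, and they can be checked in polynomial time. ∎

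## 5 Hard Inequalities

We reduce from 3-colourability. Let $\Gamma$ be an undirected graph with at least one edge.

### A colouring game

There are two independent questions, $x$ and $y$. Each is the idle question $*$ with probability $3/4$. Otherwise $x$ is a uniform edge of $\Gamma$, and $y$ is a uniform pair $(k,\sigma)$ with $k$ a node and $\sigma\in\{0,1\}$. The answers are as follows.

- The answer to $*$ is $*$.
- The answer $\alpha$ to $x=ij$ is uniform over the vectors $(s_i^0,s_i^1,s_j^0,s_j^1)\in\mathbb Z_3^4$ with $s_i^0+s_i^1\ne s_j^0+s_j^1$.
- The answer $\beta$ to $y=(k,\sigma)$ is the entry $s_k^\sigma$ of $\alpha$ if $x$ is an edge containing $k$. Otherwise it is uniform on $\mathbb Z_3$ and independent of $\alpha$.

Call this kernel $\kappa(\alpha,\beta\mid x,y)$. The law of $\alpha$ depends only on $x$, and that of $\beta$ only on $y$. Let $\kappa_0$ be the product of these two laws.

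A **strategy** is a pair of functions $\alpha(x)$, $\beta(y)$. It is **perfect** if $\kappa(\alpha(x),\beta(y)\mid x,y)>0$ for all $x,y$.

**Lemma 6.**

1. *If $\Gamma$ is 3-colourable, then $\kappa$ is a mixture of strategies.*
2. *If there is a perfect strategy, then $\Gamma$ is 3-colourable.*
3. *For any $\Gamma$, the kernel $\lambda\kappa+(1-\lambda)\kappa_0$ is a mixture of strategies for all small $\lambda\ge0$.*

*Proof.* (1) Permute the colours of a proper colouring uniformly at random. Choose the $s_k^0$ independently and uniformly, and define $s_k^1$ so that $s_k^0+s_k^1$ is the colour of $k$. Answer both questions from these shares. The colours on an edge form a uniform pair of distinct colours, and any single share at another node is uniform and independent of $\alpha$.

(2) Colour $k$ by $\beta(k,0)+\beta(k,1)$. The four entries of $\alpha(ij)$ agree with $\beta$, so $i$ and $j$ receive different colours.

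(3) Select at most one pair $(x,y)$, each with probability $\lambda$, and draw its two answers jointly from $\kappa$. Draw all other answers independently from their marginal laws. ∎

### Placing the game in the graph

Let $\mathcal G$ be bow-free and not tame. We choose $S\subseteq V$ and define a table $p_\Gamma$ on $S$.

**Type I: (T1) fails.** Let $S$ be a minimal set of pairwise siblings that is not a face. Then $|S|\ge3$, and $\mathcal G_S$ has no directed edges. Choose distinct $u,w\in S$ and set

$$X_u=(x,\alpha),\qquad X_w=(y,\beta),\qquad X_v=(x,y)\ \text{ for the other } v\in S.$$

The hidden variables of $\mathcal G_S$ can be grouped as $(L_v)_{v\in S}$, where $L_v$ is available to every vertex except $v$.

**Type II: (T2) fails.** Choose $u\leftrightarrow w$ with $a\in\mathrm{in}(u)\setminus\mathrm{in}(w)$ and $b\in\mathrm{in}(w)\setminus\mathrm{in}(u)$. These four vertices are distinct. Let $S$ consist of them, and set

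$$X_a=x,\qquad X_u=(x,\alpha),\qquad X_w=(y,\beta),\qquad X_b=y.$$

The only possible non-singleton faces of $\mathcal G_S$ are $uw$, $au$, $bw$ and $ab$. Group the hidden variables as

$$L=(U_u,U_w,U_{uw}),\quad L_a=(U_a,U_{au}),\quad L_b=(U_b,U_{bw}),\quad E=U_{ab},$$

treating those of absent faces as constants. The structural equations then have the form

$$X_u=\begin{cases}f_u(X_a,L)&\text{if }a\to u,\\ f_u(L_a,L)&\text{if }a\leftrightarrow u,\end{cases}\qquad X_a=f_a(X_{\mathrm{pa}(a)},L_a,E),\quad \mathrm{pa}(a)\subseteq\{w,b\},$$

and symmetrically for $w$ and $b$.

In either type, replacing $\kappa$ by any mixture of strategies gives a table in $\mathcal M(\mathcal G_S)$. We put the strategy in $U_{uw}$. In Type I we put $x$ in $L_w$ and $y$ in $L_u$. In Type II, $x$ reaches $u$ through its edge with $a$, and $y$ reaches $w$ through its edge with $b$. No observed variable is read by another vertex, except possibly $X_a$ and $X_b$.

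The converse needs more work, because the remaining edges might allow the questions to depend on the strategy. The idle question prevents this.

Let $\rho$ be the smallest positive entry of $p_\Gamma$, so that $\rho<1/100$. Put $n=\lceil\rho^{-2}\rceil$ and $\varepsilon=n^{-|S|}/10$.

**Lemma 7.** *If some $q\in\mathcal M(\mathcal G_S)$ is within $\varepsilon$ of $p_\Gamma$, then there is a perfect strategy.*

*Proof.* We first pass to a statement about supports by copying hidden variables, as in inflation and in Fraser (2020).

Draw $n$ independent copies of each of the $|S|$ grouped hidden variables in a model for $q$. A **configuration** chooses one sampled value of each. With positive probability, all of the following hold.

- **(A)** Every configuration has its outcome in the support of $p_\Gamma$.
- **(B)** Every point of that support is the outcome of some configuration.
- **(C)** In Type II with $a\to u$ and $b\leftrightarrow w$: for any two values $\pi,\pi'$ of $X_{\mathrm{pa}(a)}$ that are possible under $p_\Gamma$, some sampled $(l_a,e)$ has $f_a(\pi,l_a,e)=f_a(\pi',l_a,e)=*$.

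To see this, note that each configuration has an outcome with law $q$. So (A) fails with probability at most $n^{|S|}\varepsilon=1/10$. The $n$ diagonal configurations are independent, so (B) fails with probability at most $\rho^{-1}\exp(-n\rho/2)$.

In the setting of (C), $X_w$ is a function of $(L_b,L)$. If $b\to a$, then $b$ has no parents and $E$ is constant, so $X_b$ is a function of $L_b$. Whether or not $b\to a$, it follows that $X_{\mathrm{pa}(a)}$ is independent of $(L_a,E)$. Therefore

$$\Pr\big(f_a(\pi,L_a,E)=*\big)=q\big(X_a=*\mid X_{\mathrm{pa}(a)}=\pi\big)\ge 2/3,$$

since the corresponding probability under $p_\Gamma$ is $3/4$ and $\varepsilon\le\rho/20$. Two such events intersect with probability at least $1/3$, so (C) fails with probability at most $\rho^{-2}(2/3)^n$. The three bounds sum to less than one.

Fix a sample satisfying (A)–(C). Up to symmetry there are four cases.

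*Type I.* By (A) and Simplification 3, $x$ depends only on $L_w$ and $y$ only on $L_u$. By (B), we can choose a value of $L_w$ for each $x$ and a value of $L_u$ for each $y$. Fix the other hidden variables. The answer at $u$ now depends only on $x$, and the answer at $w$ only on $y$. This strategy is perfect by (A).

*Type II, with $a\leftrightarrow u$ and $b\leftrightarrow w$.* Choose a configuration $(l^\circ,l_a^\circ,l_b^\circ,e^\circ)$ in which both questions are idle. Given $x$, choose a configuration $(l,l_a,l_b,e)$ with questions $(x,*)$.

The configuration $(l^\circ,l_a,l_b^\circ,e)$ also has $X_w=(*,*)$, and hence $X_b=*$. Vertex $a$ therefore has the same inputs as in $(l,l_a,l_b,e)$, so $X_a=x$. By (A), $f_u(l_a,l^\circ)$ has the form $(x,\alpha(x))$.

Symmetrically, for each $y$ there is a value $l_b$ with $f_w(l_b,l^\circ)=(y,\beta(y))$. Combining these values of $L_a$ and $L_b$ with $l^\circ$ shows, by (A), that the strategy is perfect.

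*Type II, with $a\to u$ and $b\leftrightarrow w$.* Fix any sampled $l^\circ$. Given $y$, choose $(l_b,l)$ such that $f_w(l_b,l)$ has first coordinate $y$.

On the support of $p_\Gamma$, the value of $X_w$ determines $X_{\mathrm{pa}(a)}$. So (C) supplies $(l_a,e)$ making $X_a=*$ in both $(l,l_a,l_b,e)$ and $(l^\circ,l_a,l_b,e)$. Both configurations then have $X_u=(*,*)$, so vertex $b$ has the same inputs in each. Consequently $f_w(l_b,l^\circ)$ also has first coordinate $y$. Write it as $(y,\beta(y))$.

Under $p_\Gamma$, the variables $X_a$ and $X_w$ are independent. Given $x$, (B) therefore supplies a configuration with $X_a=x$ and $X_w=(y,\beta(y))$. Keep its values of $(L_a,E)$, and replace $(L_b,L)$ by $(l_b,l^\circ)$. The values of $X_w$, $X_b$ and $X_a$ are unchanged, while $X_u$ becomes $f_u(x,l^\circ)$. This does not depend on $y$, so we have a perfect strategy.

*Type II, with $a\to u$ and $b\to w$.* By acyclicity, one of $a,b$ has no parents in $\mathcal G_S$, say $b$. Fix any sampled $l^\circ$. Every $y$ arises from some $(l_b,e)$, so $f_w(y,l^\circ)=(y,\beta(y))$ is a possible value of $X_w$ under $p_\Gamma$.

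Given $x$, take a configuration with $X_a=x$ and $X_w=(y,\beta(y))$, and replace its value of $L$ by $l^\circ$. Again $X_b$, $X_w$ and $X_a$ are unchanged, and $X_u$ becomes $f_u(x,l^\circ)$. This gives a perfect strategy. ∎

*Proof of Theorem 1(b).* Extend $p_\Gamma$ to $V$ using binary variables equal to $0$. Then replace each variable, independently with probability $\varepsilon/(4|V|)$, by a uniform value. In Type II, exempt $X_a$ and $X_b$ from this replacement. The resulting table $\tilde p_\Gamma$ is strictly positive and computable in polynomial time.

No vertex reads the affected variables in our construction. So every mixture of strategies still gives a member of $\mathcal M(\mathcal G)$. In particular, $\tilde p_\Gamma\in\mathcal M(\mathcal G)$ if $\Gamma$ is 3-colourable.

If $\Gamma$ is not 3-colourable, then Lemmas 6 and 7 and Simplification 2 put $\tilde p_\Gamma$ at distance at least $\varepsilon/2-\varepsilon/4$ from the model. Since $1/\rho=O(N)$, this is at least $N^{-c}$ for some $c=c(\mathcal G)$.

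Finally, the table depends linearly on the kernel. By Lemma 6(3), a polynomial vanishing on $\mathcal M(\mathcal G)$ vanishes at the table of $\lambda\kappa+(1-\lambda)\kappa_0$ for all small $\lambda\geq 0$, and hence at $\lambda=1$. Thus $\tilde p_\Gamma$ always lies in the Zariski closure. ∎

## 6 Universality

### Three kinds of equation

Let $h(\xi)=-\xi/(1+\xi)$. This is an involution of $(-1,\infty)$, and $(1+\xi)(1+h(\xi))=1$. A **system** is a finite list of equations of the forms

$$\text{(P)}\ \ \xi=\gamma,\qquad\text{(L)}\ \ \xi+\xi'+\xi''=0,\qquad\text{(H)}\ \ h(\xi)+h(\xi')+h(\xi'')=0,$$

where each $\gamma$ is a constant. Variables may be repeated, and arguments of $h$ must exceed $-1$. A solution is **small** if all its values lie in $[-1/3,1/3]$.

The next lemma obtains products from reciprocals, as Abrahamsen, Adamaszek and Miltzow (2022) do for a different set of equations.

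**Lemma 8.** *Let $F_1,\dots,F_m$ be real polynomials in $(t,z)$, and let $R>0$. There are $\delta>0$ and a system $\Sigma_t$, depending on $t$ only through equations $\xi_k=\delta t_k$, such that:*

1. *if $\Sigma_t$ has a solution, then the $F_i(t,\cdot)$ have a common real zero;*
2. *if $(t,z)$ is a common zero with all coordinates in $[-R,R]$, then $\Sigma_t$ has a small solution.*

*Proof.* Equations (P) and (L) express zero, negation, addition and halving. Since

$$h(\xi)+h(-\xi)=\frac{2\xi^2}{1-\xi^2}=2h(-\xi^2),$$

the two equations

$$h(\xi)+h(-\xi)+h(\omega)=0,\qquad h(\eta)+h(\eta)+h(\omega)=0$$

force $\eta=-\xi^2$. Products follow from $2\xi\xi'=(\xi+\xi')^2-\xi^2-\xi'^2$. For inputs near zero, each operation has a solution that is continuous in the inputs and vanishes when they do.

If $F_i=\sum_\nu c_\nu(t,z)^\nu$ has degree $D$, then

$$\delta^{D+1}F_i(t,z)=\sum_\nu(\delta c_\nu)\,\delta^{D-|\nu|}\,(\delta t,\delta z)^\nu .$$

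Build the right side from the constants $\delta$, $\delta c_\nu$, $\delta t_k$ and from free variables representing $\delta z$. Set the result to zero using (P). This gives (1). All intermediate values tend to zero with $\delta$, uniformly for bounded $(t,z)$, which gives (2). ∎

### An array

We arrange a system as an array. Each row and each column has three **slots**. A **link** joins a slot of row $i$ to a slot of column $j$, and occupies position $(i,j)$.

- Each variable has its own row, and is represented by slot 1 of that row.
- Each equation (L) has a row, with one slot for each term. Join each slot to its variable by two links, passing through slot 1 of a new column.
- Each equation (H) has a column, with one slot for each term. Join each slot to its variable by three links, passing through slot 1 of a new row and then slot 1 of a new column.
- Each equation (P) has a new column. It places a **pin** with value $\gamma$ where that column meets the row of its variable.

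No position is occupied twice. Slots will carry numbers: $r_{ik}$ for slot $k$ of row $i$, and $c_{jl}$ for slot $l$ of column $j$. Consider the conditions

$$\begin{aligned}&r_{ik}\,c_{jl}=1/9\ \text{ at each link},\qquad r_{i1}=(1+\gamma)/3\ \text{ at each pin},\\ &\text{the three slots of each linked row or column sum to }1.\end{aligned}\tag{$*$}$$

A link converts $(1+\xi)/3$ into $(1+h(\xi))/3$. So a nonnegative solution of $(*)$ gives a solution of the system, by setting $\xi=3r_{i1}-1$ in the row of each variable.

Conversely, a small solution of the system gives a solution of $(*)$ in which every linked slot is at most $1/2$. We can fill the unused slots so that every row and column carries a probability vector.

### The table

A **claim** assigns values to some bits of two vectors $A,B\in\mathbb F_2^3$. Write $e_k$ for the unit vectors. Each position has a distribution over claims:

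| Position | Claim | Probability |
|---|---|---|
| link between row slot $k$ and column slot $l$ | $A=e_k$ and $B=e_l$ | $1/9$ |
| | $A_k=0$ | $4/9$ |
| | $B_l=0$ | $4/9$ |
| pin with value $\gamma$ | $A_1=1$ | $(1+\gamma)/3$ |
| | $A_1=0$ | $(2-\gamma)/3$ |
| unoccupied | empty claim | $1$ |

Draw a uniform row $I$, a uniform column $J$ and fair bits $x,y$, all independently. Draw a claim from position $(I,J)$. Independently draw $A^x$ uniformly from the vectors in $\mathbb F_2^3$ of parity $x$, and $B^y$ uniformly from those of parity $y$.

For each claimed bit $A_k$, define its other share by $A_k^0+A_k^1=A_k$, and do the same for $B$. Let $O$ list the names of the claimed bits, each with its ordered pair of shares.

Given a hinge, assign the observed variables as follows:

| Vertex | each $m\in M$ | $a$ | $b$ | $a'$ | $b'$ |
|---|---|---|---|---|---|
| Value | $(I,J,O)$ | $(x,I,A^x)$ | $(y,J,B^y)$ | $x$ | $y$ |

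A vertex with two roles displays both values, and all remaining vertices are constant. Call the resulting table $p_\Sigma$.

This table is an injective affine function of the pin values. If a pin value lies outside $[-1,2]$, the same formula gives an array with a negative entry, which is not in the model.

**Proposition 9.** *Let $\mathcal G$ be bidirected with a hinge. If $\Sigma$ has a small solution, then $p_\Sigma\in\mathcal M(\mathcal G)$. If $p_\Sigma\in\mathcal M(\mathcal G)$, then $\Sigma$ has a solution.*

*Proof.* Take the slot values given by a small solution. Let $U_{M\cup\{a\}}$ draw $I$, then $A=e_k$ with probability $r_{Ik}$, then a uniform even vector $A^0$. Put $A^1=A+A^0$. Let $U_{M\cup\{b\}}$ do the same for $J$ and $B$. Put $x$ in $U_{aa'}$ and $y$ in $U_{bb'}$.

The vertices of $M$ see $I,J,A,B$ and the shares, and can randomize together using $U_M$. At a pin they report $A_1$. At a link with slot values $r$ and $c$, they make the first claim whenever it is true, which has probability $rc=1/9$.

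If exactly one of $A_k,B_l$ is zero, they report that zero. These two events have probabilities $c-1/9$ and $r-1/9$, both below $4/9$. If both bits are zero, they randomize so as to bring each of the last two claims up to probability $4/9$.

Given $I,J,A,B,x,y$ and the claim, the vectors $A^x$ and $B^y$ are independent and uniform on their parity classes. So the table is exactly $p_\Sigma$.

For the converse, take a model for $p_\Sigma$ as in Simplification 1. Every combination of hidden values then has positive probability. Divide the hidden variables into three groups:

- $W_1$, for faces containing $M$ but not $b$;
- $W_2$, for faces containing $M\cup\{b\}$, none of which contains $a$;
- $W_0$, for all other faces.

By Simplification 3 and the definition of a hinge, $(I,J,O)$ depends only on $(W_1,W_2)$. Likewise $I$ depends only on $W_1$, $J$ only on $W_2$, and $x,y$ only on $W_0$. Also $X_a$ is a function of $(W_0,W_1)$, and $X_b$ is a function of $(W_0,W_2)$.

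Fix two values of $W_0$, one giving $x=0$ and one giving $x=1$. The vectors that $a$ displays at these values are functions $A^0(W_1)$ and $A^1(W_1)$. Their sum $A(W_1)$ has odd parity. Define $B(W_2)$ in the same way.

Since $O$ does not depend on $W_0$, its shares agree with both $A^0$ and $A^1$, and similarly for $B$. Thus **every claim made is true of $A$ and $B$**.

Set $r_{ik}=\Pr(A_k=1\mid I=i)$ and $c_{jl}=\Pr(B_l=1\mid J=j)$. The pin conditions in $(*)$ follow at once. The pairs $(I,A)$ and $(J,B)$ are independent, so at a link

$$\frac19\le\Pr(A=e_k\mid I=i)\,\Pr(B=e_l\mid J=j)\le r_{ik}\,c_{jl}\le1-\frac49-\frac49=\frac19 .$$

Equality holds throughout. This gives $r_{ik}c_{jl}=1/9$. It also shows that $(1,1,1)$ has probability zero in both that row and that column. The other odd vectors are the three unit vectors, so the slots sum to one. Hence $(*)$ holds, and $\Sigma$ has a solution. ∎

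### Consequences

*Proof of Theorem 2.* A closed semi-algebraic set is a finite union $\bigcup_i\{t:g_{ij}(t)\ge0\ \forall j\}$, with finitely many polynomials $g_{ij}$ (Bochnak, Coste and Roy, 1998, Theorem 2.7.2). So $t\in T$ if and only if

$$\prod_i\sum_j\big(g_{ij}(t)-z_{ij}^2\big)^2=0$$

for some $z$. As $T$ is compact, $(t,z)$ can be chosen within a fixed bounded set. Apply Lemma 8, and put $p_t=p_{\Sigma_t}$. Proposition 9 completes the proof. ∎

*Proof of Theorem 3, case 3.* Abrahamsen, Adamaszek and Miltzow (2022) prove that the following problem is $\exists\mathbb R$-complete: decide whether a list of equations of the forms $z=1$, $z+z'=z''$ and $zz'=1$ has a solution with all variables in $[1/2,2]$.

Express each range condition as $(z-\tfrac12)(2-z)=\tilde z^2$, with a new variable $\tilde z$. All solutions are then bounded by $2$, and only finitely many forms of polynomial occur. One fixed rational $\delta$ therefore works in Lemma 8 for every instance. The system has linear size, and $p_\Sigma$ is a rational table computable in polynomial time.

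Proposition 9 gives hardness, and Simplification 1 gives membership in $\exists\mathbb R$. ∎

*Proof of Corollary 4.* Apply Theorem 2 to the union $T$ of the closed unit disc and the square $[0,1]^2$. A finite list of inequalities for the model would give $T=\{g_1\ge0,\dots,g_k\ge0\}$, for nonzero polynomials $g_i$ on $\mathbb R^2$.

Write $g_i=(1-t_1^2-t_2^2)^{n_i}\tilde g_i$ with $n_i$ maximal. Each $\tilde g_i$ has finitely many zeros on the circle. The open arc in the first quadrant is interior to $T$, so no $g_i$ changes sign across it. Hence every $n_i$ is even.

Now take a point of the circle in the third quadrant at which no $\tilde g_i$ vanishes. Nearby points of the disc show that every $\tilde g_i$ is positive there. So a neighbourhood of the point lies in $T$, which is false. ∎

## 7 Graphs without a Hinge

It remains to show that $\mathrm{Member}(\mathcal G)\in\mathrm{NP}$ when $\mathcal G$ is bidirected and has no hinge. In this section, adjacency and components refer to the sibling relation.

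Such a graph satisfies (T1). Otherwise it has a minimal non-face $M\cup\{a,b\}$ with at least three vertices, which gives a hinge with $a'=b$ and $b'=a$. It also has no chordless cycle of length at least four, since a walk $a',a,m,b,b'$ along that cycle would give a hinge.

**Lemma 10.** *There is a face $K$ such that, within each component of $\mathcal G_{V\setminus K}$, all vertices have the same siblings in $K$.*

*Proof.* Call a component **bad** if it lacks this property. Choose $K$ to minimize the number of vertices in bad components. Suppose that $C$ is bad, and let $M\subseteq K$ be the non-empty set of vertices with a sibling in $C$. Call a vertex **full** if it is adjacent to all of $M$.

First we show that $C$ contains a full vertex. Choose $v\in C$ with the most siblings in $M$, and suppose it is not adjacent to $m\in M$. Take a shortest path in $C$ from $v$ to a sibling $v'$ of $m$. Any $m'\in M$ adjacent to $v$ is also adjacent to $v'$. Otherwise $m$, $m'$ and the part of the path from the last sibling of $m'$ would form a chordless cycle of length at least four. So $v'$ has more siblings in $M$ than $v$, a contradiction.

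As $C$ is bad and connected, it contains siblings $a,a'$ with $a$ full and $a'$ not full. Let $b\notin M\cup C$ be full. It is not adjacent to $a$. Every sibling $b'\notin M$ of $b$ is then full, since otherwise we have a hinge. Hence, if a component of $\mathcal G_{V\setminus M}$ other than $C$ contains a full vertex, all its vertices are full.

Replace $K$ by $K'=M\cup\{a\}$. Each new component is of one of three kinds.

- It lies in $C\setminus\{a\}$.
- It meets $K\setminus M$. Then all its vertices are full and none is adjacent to $a$, so it is not bad.
- It is an old component other than $C$, with its siblings in $K$ contained in $M$. Its status is unchanged.

The number of vertices in bad components has fallen, which is a contradiction. ∎

Let $C_1,\dots,C_k$ be the components given by Lemma 10, and let $M_i\subseteq K$ be the siblings of $C_i$. For $v\in K$, let $S_v$ be the union of the $C_i$ with $v\in M_i$. The next lemma reduces the model to a response-function polytope, of the kind used by Sachs et al. (2026).

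**Lemma 11.** *A table $p$ lies in $\mathcal M(\mathcal G)$ if and only if:*

1. *the $X_{C_i}$ are mutually independent, with laws in $\mathcal M(\mathcal G_{C_i})$; and*
2. *there is a probability vector $\lambda$, indexed by tuples of functions $g=(g_v)_{v\in K}$, such that*

$$p(x_V)=p(x_{V\setminus K})\sum_g\lambda_g\prod_{v\in K}\mathbf 1\{x_v=g_v(x_{S_v})\}.$$

*Proof.* Suppose both conditions hold. For each face $F\subseteq C_i$, the set $F\cup M_i$ is a face by (T1). So the vertices of $M_i$ can see all the hidden variables that generate $X_{C_i}$, and can compute it. Drawing $g$ in $U_K$ then gives $p$.

Conversely, take a model for $p$. Let $W_i$ collect the hidden variables of faces meeting $C_i$. These faces lie in $C_i\cup M_i$, so the $W_i$ are independent and (1) holds.

For each $i$ and each possible value $x_{C_i}$, draw an independent copy of $W_i$ from its conditional law given that value. Let the vertices of $K$ use the copy indexed by the observed $X_{C_i}$. This leaves the joint law unchanged. The copies, together with the hidden variables of faces inside $K$, determine a random tuple $g$ independent of $X_{V\setminus K}$. This gives (2). ∎

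*Completion of the proof of Theorem 3.* Condition (2) consists of $N+1$ linear equations in nonnegative unknowns. If it is feasible, a basic solution has at most $N+1$ nonzero entries, each of polynomial bit length. These entries and their functions $g$ form a polynomial-size certificate.

Each $\mathcal G_{C_i}$ is smaller than $\mathcal G$ and has no hinge, so induction supplies certificates for (1). Hence $\mathrm{Member}(\mathcal G)\in\mathrm{NP}$. Theorem 1 now gives cases 1 and 2.

Finally, a tame graph has no hinge. If it did, (T1) would show that $a$ is not adjacent to $b$, and that some $m\in M$ is not adjacent to $a'$. The edge $a\leftrightarrow m$ would then violate (T2). So the three cases are exclusive. ∎

## 8 Summary

For a fixed graph and growing finite state spaces:

- a bow-free mDAG either defines a DAG model or has NP-hard inequalities, and (T1) and (T2) decide which;
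- this hardness persists for positive tables that obey all the equality constraints;
- for bidirected mDAGs, membership is polynomial, NP-complete or $\exists\mathbb R$-complete;
- in the last case, with zero cells allowed, the models have every compact semi-algebraic set as a section.

### Algebraic questions

Does the dichotomy hold for every mDAG with bows?

Where is the boundary between NP and $\exists\mathbb R$ when directed edges are present?

Does universality hold for sections containing only strictly positive tables?

## References

Abrahamsen, Adamaszek and Miltzow. The art gallery problem is ∃ℝ-complete. *J. ACM*, 2022.

Ansanelli, Wolfe and Spekkens. The observational partial order of causal structures with latent variables. arXiv:2502.07891, 2025.

Avis, Imai, Ito and Sasaki. Deriving tight Bell inequalities for 2 parties with many 2-valued observables from facets of cut polytopes. Preprint, 2004.

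Ben-Or, Goldwasser, Kilian and Wigderson. Multi-prover interactive proofs: how to remove intractability assumptions. *STOC*, 1988.

Bläser, Dörfler, Liśkiewicz and van der Zander. Probabilistic and causal satisfiability: constraining the model. arXiv:2504.19944, 2025.

Bochnak, Coste and Roy. *Real Algebraic Geometry*. Springer, 1998.

Drton and Richardson. Graphical methods for efficient likelihood inference in Gaussian covariance models. *JMLR*, 2008.

Evans. Graphical methods for inequality constraints in marginalized DAGs. *MLSP*, 2012.

Evans. Constraints on marginalized DAGs and their uses. Algebraic Statistics Workshop, NIMS, 2014.

Evans. Graphs for margins of Bayesian networks. *Scand. J. Statist.*, 2016.

Evans. Margins of discrete Bayesian networks. *Ann. Statist.*, 2018.

Evans. Latent-free equivalent mDAGs. *Algebraic Statistics*, 2023.

Fraser. A combinatorial solution to causal compatibility. *J. Causal Inference*, 2020.

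Fritz. Beyond Bell's theorem: correlation scenarios. *New J. Phys.*, 2012.

Goldreich, Micali and Wigderson. Proofs that yield nothing but their validity. *J. ACM*, 1991.

Henson, Lal and Pusey. Theory-independent limits on correlations from generalized Bayesian networks. *New J. Phys.*, 2014.

Khanna, Ansanelli, Pusey and Wolfe. Classifying causal structures: ascertaining when classical correlations are constrained by inequalities. arXiv:2308.02380, 2023.

Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.

Navascués and Wolfe. The inflation technique completely solves the causal compatibility problem. *J. Causal Inference*, 2020.

Pitowsky. Correlation polytopes: their geometry and complexity. *Math. Programming*, 1991.

Rosset, Gisin and Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.*, 2018.

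Sachs, Gabriel, Evans and Sjölander. Deriving complete constraints in hidden variable models. arXiv:2601.11242, 2026.

Shitov. A universality theorem for nonnegative matrix factorizations. Preprint, 2016.

Shpitser, Evans and Richardson. Acyclic linear SEMs obey the nested Markov property. *UAI*, 2018.

Wolfe, Spekkens and Fritz. The inflation technique for causal inference with latent variables. *J. Causal Inference*, 2019.

## Appendix: Two Graphs with Bows

**Proposition 12.** *Exact membership, with zero cells allowed, is NP-hard for:*

1. *the instrumental graph $Z\to X\to Y$ with $X\leftrightarrow Y$;*
2. *the graph $Z\leftarrow X\to Y$ with maximal faces $\{Z,X\}$ and $\{X,Y\}$.*

*Proof.* (1) Let $Z=(ij,k)$ be a uniform pair of an edge of $\Gamma$ and a colour. Given $Z$, let $(X,Y)$ be uniform on $\{i,j\}\times(\mathbb Z_3\setminus\{k\})$.

In a model for this table, fix the hidden parents of $X$ and $Y$. Then $f_Y$ colours the nodes of $\Gamma$. For each edge and each colour $k$, some end of the edge has a colour other than $k$, so the colouring is proper.

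Conversely, permute the colours of a proper colouring at random and put the result in $U_{XY}$. Let $X$ be uniform among the ends of $ij$ whose colour is not $k$, and let $Y$ be its colour. By symmetry this gives the table.

(2) We reduce from the partition problem. Given rationals $w_i\in(0,1/2]$ summing to one, this asks for a subset with sum $1/2$. Define $p(x,y,z)$ by

$$p(0,1,1)=p(0,2,2)=1/4,\qquad p(1,i,i)=w_i^2,$$

with the remaining mass at $(2,1,1)$.

In a model for $p$, let $Y_x$ and $Z_x$ be the responses to the value $x$. The families $(Y_x)$ and $(Z_x)$ are independent. By the Cauchy–Schwarz inequality,

$$1=\sum_iw_i\le\sum_i\sqrt{\Pr(Y_1=i)\Pr(Z_1=i)}\le1 .$$

So $Y_1$ and $Z_1$ both have law $w$, and $\{Y_1=Z_1\}=\{X=1\}$ almost surely. Likewise $Y_0$ and $Z_0$ are uniform on $\{1,2\}$, and $\{Y_0=Z_0\}=\{X=0\}$.

These two events are disjoint. For each $i$, the possible values of $Y_0$ given $Y_1=i$ are therefore disjoint from those of $Z_0$ given $Z_1=i$. Hence $Y_0$ is a function of $Y_1$, and it splits the weights into equal halves.

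Conversely, given such a split, draw $Y_1$ and $Z_1$ independently from $w$. Let $Y_0$ name the half containing $Y_1$, and let $Z_0$ name the half not containing $Z_1$. Put $Y_2=Z_2=1$. Set $X=0$ if $Y_0=Z_0$, set $X=1$ if $Y_1=Z_1$, and set $X=2$ otherwise. This generates $p$. ∎
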